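# EDGEWORTH EXPANSIONS FOR M-ESTIMATES OF MULTIVARIATE LINEAR REGRESSION PARAMETERS UNDER A NONSMOOTH CONVEX DISCREPANCY FUNCTION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Bai, Rao and Wu (1992) proved that an M-estimate defined by a convex discrepancy function $\rho$ is asymptotically normal. We refine their theorem to an Edgeworth expansion in total variation, without assuming any smoothness of $\rho$. The number $m$ of parameters is fixed, the errors are iid with a sufficiently smooth density and satisfy moment conditions, and the minimizer is chosen equivariantly. If the subgradient of $\rho$ at the error satisfies Cramér's condition, the expansion holds to any prescribed order, uniformly over all fixed designs. For a univariate response and $m\ge2$, the first correction is valid without Cramér's condition, provided that the design does not concentrate near a hyperplane. For regression quantiles with an intercept and bounded, well-conditioned covariates satisfying an empirical Cramér condition, the expansion is valid up to $O(n^{-m/2+\epsilon})$.

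*Key words and phrases:* Convexity, Edgeworth expansion, least distances estimation, M-estimation, multivariate linear model, regression quantiles, total variation.

## 1. Introduction

We work with the $p$-variate linear model

$$Y_i=X_i'\beta+E_i,\qquad i=1,\dots,n,\tag{1.1}$$

in which the $X_i$ are nonrandom $m\times p$ matrices and the errors $E_i$ are iid. (For $p=1$ we write $x_i$ for $X_i$.) Given a convex function $\rho$ with subgradient $\psi$, an M-estimate $\hat\beta$ is a minimizer of

$$\sum_{i=1}^n\rho(Y_i-X_i'\beta).\tag{1.2}$$

Let $\beta_0$ be the true value, $A$ the derivative of $c\mapsto E\psi(E_1+c)$ at zero, and $B$ the covariance matrix of $\psi(E_1)$. Put $K=\sum X_iAX_i'$ and $T=\sum X_iBX_i'$. Bai, Rao and Wu (1992, Theorem 2.4) proved under very weak conditions that

$$W_n=T^{-1/2}K(\hat\beta-\beta_0)\xrightarrow{\mathcal D}N(0,I_m).\tag{1.3}$$

Related limit theorems are due to Huber (1973), Yohai and Maronna (1979), Niemiro (1992) and Hjort and Pollard (1993).

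The error in (1.3) has been studied mainly for smooth criteria. Berry–Esseen bounds for multivariate M-estimates were given by Paulauskas (1996) and Shao and Zhang (2022), and for one parameter under convexity by Bentkus, Bloznelis and Götze (1997). For Edgeworth expansions see Pfanzagl (1973), Bhattacharya and Ghosh (1978) and, in regression, Lahiri (1992). These expansions start from a Taylor expansion of the estimating equation. That route is closed when $\psi$ has jumps, since the remainder in the linear representation of $W_n$ can then be of order $n^{-1/4}$.

Among nonsmooth cases, Reiss (1976) expanded the law of a sample quantile. De Angelis, Hall and Young (1993) treated least absolute deviations using randomness of the design, and Horowitz (1998) smoothed the criterion. For regression quantiles with a fixed design, Portnoy (2012) obtained a normal approximation of the density with relative error $O(n^{-1/2}\log^{3/2}n)$. He also pointed out that the available expansions do not apply conditionally on the design.

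This paper gives expansions for general convex $\rho$ and fixed designs, assuming smoothness and moment conditions on the error density in place of smoothness of $\rho$. Under Cramér's condition on $\psi(E_1)$ they hold to any order and for every design. For a univariate response we also treat lattice-valued $\psi$, under conditions on the design.

The proof adds a small random linear term to (1.2), expands the exact density of the perturbed estimate, and then removes the perturbation by convexity and equivariance. Several ingredients are borrowed. Exact density formulas of this kind are due to Koenker and Bassett (1978), Skovgaard (1990), Jensen and Wood (1998) and Almudevar, Field and Robinson (2000). Writing a random Jacobian with anticommuting variables is a device from physics (Parisi and Sourlas (1979)). That equivariant estimates inherit regularity from the error density is familiar from Klaassen (1984) and Boos (1985).

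Section 2 contains the assumptions and theorems. In Section 3 we prove a general inequality and deduce the theorems from it. Section 4 concerns tests, and Sections 5 and 6 give examples. We use the following notation:

- $S_n=\sum X_iX_i'$, $h_i=\operatorname{tr}(X_i'S_n^{-1}X_i)$ and $d_n^2=\max_i h_i$;
- $\varphi$ and $\varphi_\eta$ are the densities of $N(0,I_m)$ and $N(0,\eta^2I_m)$;
- $|\cdot|$ is the Euclidean norm and $\mathrm i=\sqrt{-1}$;
- $C$ and $\kappa$ are positive constants that may change from line to line.

## 2. Statements of Main Theorems and Assumptions

The dimensions $m$ and $p$ are fixed. The integer $r$ below is specified in each theorem.

**(A₁).** $\rho$ is a finite convex function on $\mathbb R^p$, and $\psi$ is a measurable choice of its subgradient.

**(A₂).** $E_1$ has an $r$ times continuously differentiable density $f$, and

$$\int\psi^*(x)^rf^*(x)\,dx<\infty,\qquad E\left|\frac{\nabla f(E_1)}{f(E_1)}\right|^r<\infty,$$

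where

$$\psi^*(x)=1+\sup_{|c|\le2}|\psi(x+c)|,\qquad f^*(x)=\max_{|\nu|\le r}\ \sup_{|c|\le2}|\partial^\nu f(x+c)|.$$

For normal and logistic errors this holds for every $r$ whenever $\psi$ grows polynomially. For bounded $\psi$ it also holds for Student and Cauchy errors.

**(A₃).** $E\psi(E_1)=0$, and the matrices $A=-\int\psi(\nabla f)'$ and $B=E\psi(E_1)\psi(E_1)'$ are positive definite.

Conditions (A₁)–(A₃) imply (M₁)–(M₅) of Bai, Rao and Wu. They also place the origin in the interior of the convex hull of the range of $\psi$, so that $\rho$ tends to infinity at infinity.

**(A₄).** $S_n$ is nonsingular.

The minimizers of (1.2) therefore form a nonempty compact convex set.

**(A₅).** $\hat\beta$ is a measurable choice of minimizer that becomes $\hat\beta+b$ when every $Y_i$ is replaced by $Y_i+X_i'b$.

This is automatic if the minimizer is unique. Otherwise one may take the centroid of the set of minimizers. Our first theorem also uses Cramér's condition:

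**(C).** $\limsup_{|s|\to\infty}|E\exp\{\mathrm is'\psi(E_1)\}|<1$.

By the Riemann–Lebesgue lemma, (C) holds if $\rho$ is twice continuously differentiable with nonsingular Hessian on some open set of positive probability. Elsewhere $\rho$ may have arbitrary corners and flat parts.

We compare these conditions with those of the closest papers. Lahiri (1992) requires derivatives of $\psi$ but no density, so his results and ours are complementary. The formula of Almudevar, Field and Robinson (2000) covers Huber's function, but it uses the inverse of the pointwise derivative of the estimating function, which vanishes for regression quantiles. Portnoy (2012) allows unequal error distributions and needs fewer derivatives of the density than we do. His approximation stops at the normal term, and it assumes a Cramér-type condition on the design that Theorem 2.2 below avoids.

Under (A₁)–(A₅), $W_n$ has a density $g_n$. In Section 3.1 we construct polynomials $P_1,P_2,\dots$ from $\rho$, $f$ and the design. They do not depend on the choice of minimizer and have the following properties:

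- $P_j$ has degree at most $3j$, and its coefficients are bounded by $Cd_n^j$;
- $P_j(-w)=(-1)^jP_j(w)$;
- if $\rho$ and $f$ are even, then $P_j=0$ for odd $j$.

Define

$$\Delta_{n,k}=\int_{\mathbb R^m}\Big|g_n(w)-\varphi(w)\Big\{1+\sum_{j=1}^kP_j(w)\Big\}\Big|\,dw.\tag{2.1}$$

In the theorems, $C$ depends only on $m,k,\rho,f$ and the constants named in the statement. It does not otherwise depend on $n$ or the design.

**Theorem 2.1.** *Let $k\ge0$. Assume* (A₁)–(A₅) *with $r=(k+1)(m+3k+6)+2$, and assume* (C). *Then, for every design,*

$$\Delta_{n,k}\le Cd_n^{k+1}.\tag{2.2}$$

The next two theorems dispense with (C).

**Theorem 2.2.** *Let $p=1$, $m\ge2$ and $0<\alpha\le1/2$. Assume* (A₁)–(A₅) *with $r$ sufficiently large in terms of $m$ and $\alpha$. If*

$$\sup_{|e|=1}\sum_{i=1}^nh_i\,1\{|e'S_n^{-1/2}x_i|\le d_n^{3/2}\}\le\Lambda d_n^\alpha\tag{2.3}$$

*for a constant $\Lambda$, then $\Delta_{n,1}\le Cd_n^{1+\alpha/4}$.*

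**Theorem 2.3.** *Let $p=1$, $m\ge2$, $0<\tau<1$ and $\rho(x)=x(\tau-1\{x<0\})$. Suppose that $x_i=(1,\dot x_i')'$ and that, for a constant $\Lambda$,*

$$|\dot x_i|\le\Lambda,\qquad S_n\ge\frac n\Lambda I_m,\qquad\sup_{1/\Lambda\le|b|\le n^m}\Big|\frac1n\sum_{i=1}^ne^{\mathrm ib'\dot x_i}\Big|\le1-n^{-1/2}.\tag{2.4}$$

*Let $k\ge0$ and $\epsilon>0$. Assume* (A₁)–(A₅) *with $r$ sufficiently large in terms of $k,m,\epsilon$. Then*

$$\Delta_{n,k}\le C\big(n^{-(k+1)/2}+n^{-m/2+\epsilon}\big).\tag{2.5}$$

For $p=1$ write $\lambda=A$, $\sigma^2=B$ and $\mu_{jl}=\int\psi^jf^{(l)}$.

**Theorem 2.4.** *Let $p=1$ and assume* (A₁)–(A₄) *with $r\ge m+3$. With $u_i=w'S_n^{-1/2}x_i$,*

$$P_1(w)=\sum_{i=1}^n\{b_1h_iu_i+b_3(u_i^3-3h_iu_i)\},\tag{2.6}$$

*where*

$$b_1=\frac{\mu_{21}}{2\sigma\lambda}+\frac{\sigma\mu_{12}}{2\lambda^2},\qquad b_3=b_1+\frac{\mu_{30}}{6\sigma^3}.$$

**Note 1.** Under the hypotheses of Theorem 2.1 with $k=1$,

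$$\int|g_n-\varphi|=\int\varphi|P_1|+O(d_n^2).$$

This identifies the leading term of the error in (1.3). If $\rho$ and $f$ are even, the error is $O(d_n^2)$.

**Note 2.** Condition (C) cannot simply be deleted from Theorem 2.1, nor the design conditions from Theorems 2.2 and 2.3; see Section 5.3. We do not claim that the values of $r$ or the exponent $\alpha/4$ are best possible.

## 3. Proofs of the Main Theorems

Replacing $X_i$ by $S_n^{-1/2}X_i$ and $\beta$ by $S_n^{1/2}\beta$ changes $W_n$ by a nonrandom orthogonal transformation. We therefore assume $S_n=I_m$ and $\beta_0=0$. Then

$$h_i=|X_i|^2,\qquad\sum h_i=m,\qquad\sum|X_i'\theta|^2=|\theta|^2,$$

and the eigenvalues of $K$ and $T$ are bounded away from zero and infinity. We write $d$ for $d_n$, $t$ for the parameter and $\hat t$ for the estimate, and put

$$L(t)=\sum\rho(E_i-X_i't).$$

The coefficient bounds for $P_j$ give $\Delta_{n,k}\le C$, so we may assume that $d$ is smaller than any fixed constant.

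We begin with two lemmas. Put $U=\sum X_i\nabla f(E_i)/f(E_i)$. Its summands are centered, so the Marcinkiewicz–Zygmund inequality gives $E|U|^r\le C$.

**Lemma 1.** *Any two estimates $t_0,t_1$ that are equivariant in the sense of* (A₅) *have densities $\pi_0,\pi_1$, and*

$$\int|\pi_0-\pi_1|\le E\big[\min(1,|t_1-t_0|)\,(2+|U|)\big].$$

**Proof.** Decompose the error vector orthogonally as $E_i=X_i'b+v_i$. The pair $(b,v)$ has density $\pi(b,v)=\prod f(X_i'b+v_i)$. We have $\nabla_b\pi=U\pi$, because $\nabla f=0$ wherever $f=0$.

By equivariance $t_j=b+a_j(v)$, so $(t_j,v)$ has density $\pi(t-a_j(v),v)$. For fixed $v$, the $L^1$ distance between these two functions of $t$ is at most $2\int\pi\,db$. It is also at most $|a_1(v)-a_0(v)|\int|U|\pi\,db$. Use the first bound when $|a_1-a_0|>1$ and the second otherwise, and integrate over $v$. ∎

**Lemma 2.** *If $R$ exceeds a constant and $R\le d^{-1/2}$, there is an event $\mathcal G$ with $P(\mathcal G^c)\le CR^{-r}$ on which the following holds. For every $|z|\le1$, the function $L(t)-z't$ attains its minimum, and does so only in $|t|<R/2$.*

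**Proof.** The vector $M(t)=-\sum X_i\psi(E_i-X_i't)$ is a subgradient of $L$. Since

$$E\psi(E_1-c)=\int\psi(x)f(x+c)\,dx=-Ac+O(|c|^2),$$

we have $|EM(t)-Kt|\le Cd|t|^2\le C$ for $|t|\le R$. Also $E|M(t)-EM(t)|^r\le C$.

Let $s$ be a small constant multiple of $R$. Let $y$ range over the $2m$ points $\pm sK^{-1}e_j$, where the $e_j$ are the coordinate vectors; all these points lie in $|t|<R/2$. Let $\mathcal G$ be the event that $|M(y)-Ky|\le s/(2\sqrt m)-1$ at all of them. Markov's inequality bounds $P(\mathcal G^c)$ as stated.

Given $|t|\ge R/2$, choose $y$ with $(Ky)'t\ge s|t|/\sqrt m$. On $\mathcal G$,

$$(M(y)-z)'(t-y)\ge\frac{s|t|}{2\sqrt m}-Cs^2>0.$$

By convexity, $L(t)-z't>L(y)-z'y$. ∎

### 3.1. Construction of the polynomials

Let $J_\delta$ be an even smooth probability density supported in $|x|\le\delta\le1$. Put

$$\rho_\delta(x)=(\rho*J_\delta)(x)+\delta(1+|x|^2)^{1/2}-b_\delta'x,\qquad\psi_\delta=\nabla\rho_\delta,$$

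where $b_\delta$ is chosen so that $E\psi_\delta(E_1)=0$. The function $\rho_\delta$ is smooth, with positive definite Hessian. As $\delta\to0$, $\rho_\delta\to\rho$ locally uniformly and $\psi_\delta\to\psi$ almost everywhere. Moreover $|\psi_\delta(y)|\le C\psi^*(x)$ for $|y-x|\le1$. Hence the corresponding matrices $K_\delta,T_\delta$ tend to $K,T$. All constants below are uniform in small $\delta$.

The entries of $\nabla\psi_\delta$ need not stay bounded, but its minors stay bounded in the mean. This is a standard estimate for Hessian measures (Trudinger and Wang (1997)), and we include the short proof.

**Lemma 3.** *Let $N$ be a minor of order $l\ge0$ of $\nabla\psi_\delta$, with $N=1$ if $l=0$. If $j+l\le r$, $|\nu|\le r$ and $|c|\le1$, then*

$$\int|\psi_\delta(y)|^j\,|N(y)|\,|\partial^\nu f(y+c)|\,dy\le C.$$

**Proof.** Let $\Sigma_l$ be the sum of the principal minors of order $l$. Since $\nabla\psi_\delta$ is positive definite, $|N|\le\Sigma_l$.

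Fix $x$ and put $a=\psi^*(x)$. The map $y\mapsto ay+\psi_\delta(y)$ is injective, and it sends the ball $|y-x|\le1$ into a ball of radius $Ca$. Its Jacobian is $\sum_la^{p-l}\Sigma_l$. Hence

$$\int_{|y-x|\le1}\Sigma_l\,dy\le C\psi^*(x)^l.$$

The integral in the lemma, restricted to this ball, is thus at most $C\psi^*(x)^{j+l}f^*(x)$. Integrate over $x$. ∎

Let $M_\delta$ be the gradient of the criterion $L_\delta$ formed with $\rho_\delta$. The central object of the proof is

$$D_\delta(\theta,t)=E\big[e^{\mathrm i\theta'M_\delta(t)}\det\nabla M_\delta(t)\big].\tag{3.1}$$

To factorize it, take the complex exterior algebra on generators $\xi_1,\bar\xi_1,\dots,\xi_m,\bar\xi_m$. Its even part is commutative. The sum $\|\cdot\|$ of the absolute values of the coefficients is a submultiplicative norm on it.

For an $m\times m$ matrix $H$ put $[H]=\sum H_{ab}\xi_a\bar\xi_b$. The coefficients of $[H]^l/l!$ are, up to sign, the minors of order $l$ of $H$. In particular $\operatorname{top}e^{[H]}=\det H$, where "top" denotes the coefficient of $\xi_1\bar\xi_1\cdots\xi_m\bar\xi_m$.

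With $s_i=X_i'\theta$ and $c_i=X_i't$, define

$$\Phi_i(u)=\int\exp\big\{-\mathrm ius_i'\psi_\delta(x)+u^2[X_i\nabla\psi_\delta(x)X_i']\big\}f(x+uc_i)\,dx.$$

Independence of the errors gives

$$D_\delta(\theta,t)=\operatorname{top}\prod_{i=1}^n\Phi_i(1).\tag{3.2}$$

We have $\Phi_i(0)=1$ and $\Phi_i'(0)=0$. Consider the Taylor expansions at $u=0$

$$G(u)=u^{-2}\sum_i\log\Phi_i(u)=G_0+uG_1+\cdots,\qquad e^{G(u)}=e^{G_0}(Q_0+uQ_1+\cdots).$$

Integration by parts gives

$$G_0=-\tfrac12\theta'T_\delta\theta+\mathrm i\theta'K_\delta t+[K_\delta].$$

For $j\le r-m-2$, $G_j$ is a polynomial of degree at most $j+2$ in $(\theta,t)$. By the Cauchy–Binet formula, its coefficients are sums over $i$ of forms of degree $j+2$ in $X_i$. The coefficients of those forms are polynomials in finitely many integrals

$$\int\psi_\delta^{\nu'}N\,\partial^\nu f,\tag{3.3}$$

which are bounded by Lemma 3. Since $\sum h_i^{1+j/2}\le md^j$, the polynomial $Q_j$ has degree at most $3j$ and coefficients $O(d^j)$.

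From now on $\delta\to0$ along a fixed sequence on which all the integrals (3.3) converge. This sequence does not depend on the design. Put

$$q_j(t)=\lim_\delta\,(2\pi)^{-m}\int\operatorname{top}(e^{G_0}Q_j)\,d\theta.\tag{3.4}$$

By Fourier inversion, $q_0$ is the density of $N(0,K^{-1}TK^{-1})$. Moreover $q_j/q_0$ is a polynomial of degree at most $3j$ with coefficients $O(d^j)$. We define $P_j$ by

$$P_j(T^{-1/2}Kt)=q_j(t)/q_0(t).$$

Changing the sign of $(\theta,t)$ has the same effect on $\Phi_i$ as changing the sign of $u$. This gives the parity of $P_j$. If $\rho$ and $f$ are even, then $\Phi_i$ is even in $u$, and $P_j=0$ for odd $j$.

**Lemma 4.** *Let $r\ge m+k+4$ and $R\ge1$, with $dR^3$ sufficiently small. For $|\theta|,|t|\le R$,*

$$\Big|D_\delta(\theta,t)-\sum_{j=0}^{k+1}\operatorname{top}(e^{G_0}Q_j)\Big|\le C(dR^3)^{k+2}e^{-\kappa|\theta|^2}.$$

**Proof.** Differentiation under the integral and Lemma 3 give

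$$\|\Phi_i^{(j)}(u)\|\le C(h_i^{1/2}R)^j\qquad(0\le u\le1,\ j\le k+4).$$

In particular $\|\Phi_i-1\|\le Cd^2R^2\le1/2$. The logarithm is thus defined by its power series, and its derivatives satisfy the same bounds. From

$$G(u)=\int_0^1(1-v)\sum_i(\log\Phi_i)''(vu)\,dv$$

we get $\|G^{(j)}(u)\|\le Cd^jR^{j+2}$ for $1\le j\le k+2$. Hence $\|G(u)-G_0\|\le C$, while $\|e^{G_0}\|\le Ce^{-\kappa|\theta|^2}$.

It follows that the derivative of order $k+2$ of $e^{G(u)}$ has norm at most $C(dR^3)^{k+2}e^{-\kappa|\theta|^2}$. Apply Taylor's formula on $[0,1]$ and use (3.2). ∎

### 3.2. Large frequencies

For the original function $\psi$, put

$$\omega(s,c)=\int e^{-\mathrm is'\psi(x)}f(x+c)\,dx,\qquad a_i=1-|\omega(s_i,c_i)|^2,\qquad a=a(\theta)=\sum_ia_i.$$

The dependence of $a$ on $t$ is suppressed. The covariance matrix of $\psi(E_1-c)$ is $B+O(|c|)$, and its third moments are bounded. There is therefore a constant $\kappa_0>0$ such that

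$$1-|\omega(s,c)|^2\ge\kappa|s|^2\qquad(|s|,|c|\le\kappa_0).\tag{3.5}$$

Consequently

$$a(\theta)\ge\kappa|\theta|^2\qquad(|\theta|\le\kappa_0/d,\ |t|\le d^{-1/2}).\tag{3.6}$$

Define $D^*(\theta,t)=e^{-a/2}$ if $p\ge2$. If $p=1$, define

$$D^*(\theta,t)=e^{-a/2}\det\Big(\sum_iv_ix_ix_i'\Big),\qquad v_i=\min\Big(1,\frac{\sqrt{a_i}}{|s_i|}\Big),\tag{3.7}$$

with $v_i=1$ when $s_i=0$. In both cases $D^*\le e^{-a/2}$.

**Lemma 5.** *Let $r\ge m+2$. For $|t|\le d^{-1/2}$ and all $\theta$, we have $|D_\delta|\le C$ and $\limsup_\delta|D_\delta|\le CD^*$.*

**Proof.** Let $\omega_{i,\delta}$, $a_{i,\delta}$ and $a_\delta$ denote $\omega(s_i,c_i)$, $a_i$ and $a$ formed with $\psi_\delta$. They converge to the unsmoothed quantities.

The scalar part of $\Phi_i(1)$ is $\omega_{i,\delta}$. By Lemma 3 the rest has norm at most $Ch_i$. Since $|\omega_{i,\delta}|\le e^{-a_{i,\delta}/2}$ and $a_{i,\delta}\le1$, (3.2) gives

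$$|D_\delta|\le\prod_ie^{-a_{i,\delta}/2}(1+Ch_i)\le Ce^{-a_\delta/2}.$$

This proves the first assertion, and the second for $p\ge2$.

For $p=1$, the Cauchy–Binet formula gives

$$D_\delta=\sum_{|I|=m}\det(x_i:i\in I)^2\prod_{i\in I}\tilde\omega_i\prod_{i\notin I}\omega_{i,\delta},\qquad\tilde\omega_i=\int\psi_\delta'(x)e^{-\mathrm is_i\psi_\delta(x)}f(x+c_i)\,dx.$$

Here $|\tilde\omega_i|\le C$. Integrating by parts and using $\int f'=0$, we obtain

$$\mathrm is_i\tilde\omega_i=\int\big(e^{-\mathrm is_i\psi_\delta(x)}-\omega_{i,\delta}\big)f'(x+c_i)\,dx.$$

By the Cauchy–Schwarz inequality, the right side has modulus at most $(a_{i,\delta}\int f'^2/f)^{1/2}$. Thus $\limsup_\delta|\tilde\omega_i|\le Cv_i$. Also $\prod_{i\notin I}|\omega_{i,\delta}|\le e^{(m-a_\delta)/2}$. A second use of the Cauchy–Binet formula finishes the proof. ∎

### 3.3. A general inequality

Put

$$\Theta(\eta)=\sup_{|t|\le d^{-1/2}}\int_{|\theta|\ge\kappa_0/d}D^*(\theta,t)\,e^{-\eta^2|\theta|^2/4}\,d\theta.$$

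**Theorem 3.1.** *Let $k\ge0$, $\epsilon>0$ and $\epsilon_1=\min\{\epsilon/(m+3),\,1/(m+3k+6)\}$. Assume* (A₁)–(A₅) *with $r\ge2+(k+1)/\epsilon_1$. Then, for $0<\eta\le d$,*

$$\Delta_{n,k}\le C\big\{d^{k+1}+d^{-\epsilon}(\eta+\Theta(\eta))\big\}.$$

**Proof.** Take $R=d^{-\epsilon_1}$, write $\Theta=\Theta(\eta)$, and let $Z\sim N(0,I_m)$ be independent of the errors. Lemmas 2, 4 and 5 apply, and $\eta R^2\le1$.

*Step 1: perturbed estimates.* Let $\hat t_z$ be the minimizer of $L(t)-z't$ if there is exactly one, and let $\hat t_z=\hat t$ otherwise. For each $z$ this estimate is equivariant.

We also need a constrained version. The function

$$L^*(z)=\max_{|t|\le R}\{z't-L(t)\}$$

is finite and convex. For almost every $z$ it is differentiable, and the maximum is then attained only at $t(z)=\nabla L^*(z)$. On $\mathcal G$ we have $\hat t_z=t(z)$ and $|t(z)|<R/2$ for almost every $|z|\le1$.

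Let $t_\delta(z)$ be the constrained maximizer formed with $L_\delta$. Since $L_\delta\to L$ uniformly on the ball, $t_\delta(z)\to t(z)$ for almost every $z$. The map $M_\delta$ is injective with positive Jacobian, and $t_\delta$ is its inverse on the image of $|t|<R$.

Hence, if $\zeta$ is continuous with compact support in $|t|<R$ and $\chi$ is a Schwartz function, a change of variables gives

$$\int\zeta(t_\delta(z))\chi(z)\,dz=\int\zeta(t)\chi(M_\delta(t))\det\nabla M_\delta(t)\,dt.$$

Write $\chi(z)=(2\pi)^{-m}\int e^{\mathrm i\theta'z}\hat\chi(\theta)\,d\theta$. Taking expectations and letting $\delta\to0$, we obtain

$$E\int\zeta(t(z))\chi(z)\,dz=\lim_\delta\,(2\pi)^{-m}\iint\zeta(t)\hat\chi(\theta)D_\delta(\theta,t)\,d\theta\,dt.\tag{3.8}$$

Fubini's theorem applies because $E\det\nabla M_\delta(t)=D_\delta(0,t)\le C$. By Lemma 5 and Fatou's lemma, we may replace $|D_\delta|$ by $CD^*$ when bounding any part of the right side.

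*Step 2: expansion of the law of $\hat t_{\eta Z}$.* Take $\chi=\varphi_\eta$ and $|\zeta|\le1$ in (3.8), so that $\hat\chi(\theta)=e^{-\eta^2|\theta|^2/2}$. We split the $\theta$-integral into three ranges.

- On $|\theta|\le R$, replacing $\hat\chi$ by $1$ changes the integral by at most $C\eta^2$, by (3.6). We then use Lemma 4.
- The range $R<|\theta|<\kappa_0/d$ contributes at most $Ce^{-\kappa R^2}$, by (3.6).
- The range $|\theta|\ge\kappa_0/d$ contributes at most $C\Theta$.

For $|t|\le R$, the part of the integral in (3.4) over $|\theta|>R$ is also at most $Ce^{-\kappa R^2}$. Therefore

$$\Big|E\zeta(t(\eta Z))-\int\zeta\sum_{j=0}^{k+1}q_j\Big|\le CR^m\big\{(dR^3)^{k+2}+\eta^2+\Theta+e^{-\kappa R^2}\big\}.$$

The supremum over $\zeta$ gives the same bound in total variation on $|t|<R$.

Outside an event of probability $CR^{-r}$, the vectors $t(\eta Z)$ and $\hat t_{\eta Z}$ coincide and lie in that ball. Moreover $\int_{|t|\ge R}|q_j|\le Ce^{-\kappa R^2}$ and $\int|q_{k+1}|\le Cd^{k+1}$. By the choice of $\epsilon_1$ and $r$, the density $\pi^\eta$ of $\hat t_{\eta Z}$ satisfies

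$$\int\Big|\pi^\eta-\sum_{j=0}^kq_j\Big|\le C\{d^{k+1}+R^m(\eta+\Theta)\}.\tag{3.9}$$

*Step 3: the perturbation moves the estimate very little.* Put $\eta_1=R\eta$. Fix the errors, and let $t_0$ minimize $L$ on $|t|\le R$, with $t_0=\hat t$ on $\mathcal G$. The function

$$\ell(z)=L^*(z)-L^*(0)-z't_0$$

is convex and nonnegative, and $\ell(z)\le z'(t(z)-t_0)$ almost everywhere. Let $E_Z$ denote integration over $Z$ alone. Since $E_ZZ=0$,

$$0\le E_Z\ell(\eta_1Z)\le\eta_1V,\qquad\text{where }V=E_Z[Z't(\eta_1Z)].$$

For $|y|\le2\eta_1$, the value $\ell(y)$ is at most the average of $\ell$ over the ball of radius $\eta_1$ about $y$. That average is at most $CE_Z\ell(\eta_1Z)$. Thus $0\le\ell\le C\eta_1V$ on $|y|\le2\eta_1$. By convexity,

$$|t(z)-t_0|=|\nabla\ell(z)|\le CV\qquad\text{for almost every }|z|\le\eta_1.$$

It follows that

$$E\min(1,|\hat t_{\eta Z}-\hat t|)\le C\,EV+CR^{-r}.\tag{3.10}$$

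To estimate $EV$, choose a continuous $\zeta_0$ with values in $[0,1]$, equal to $1$ on $|t|\le R/2$ and with compact support in $|t|<R$. Inserting the factor $\zeta_0(t(\eta_1Z))$ into $V$ changes $EV$ by at most $CR^{1-r}$. Indeed, that factor equals $1$ almost surely on $\mathcal G\cap\{|Z|\le R\}$.

Now apply (3.8) for each coordinate $j$, with $\zeta(t)=t_j\zeta_0(t)$ and $\chi(z)=\eta_1^{-1}z_j\varphi_{\eta_1}(z)$. Here

$$|\hat\chi(\theta)|\le\eta_1|\theta|e^{-\eta_1^2|\theta|^2/2}\le\min\big\{\eta_1|\theta|,\ Ce^{-\eta^2|\theta|^2/4}\big\}.$$

Use the first bound and (3.6) for $|\theta|<\kappa_0/d$, and the second bound elsewhere. This gives

$$EV\le CR^{m+1}(\eta_1+\Theta)+CR^{1-r}.\tag{3.11}$$

*Step 4: conclusion.* Let $\pi$ be the density of $\hat t$. Apply Lemma 1 to $\hat t$ and $\hat t_z$, and average over $z=\eta Z$. Splitting according to whether $|U|\le R$, and using (3.10) and (3.11), we get

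$$\int|\pi-\pi^\eta|\le(2+R)\,E\min(1,|\hat t_{\eta Z}-\hat t|)+CR^{1-r}\le CR^{m+3}(\eta+\Theta)+CR^{2-r}.$$

Finally, $R^{m+3}\le d^{-\epsilon}$ and $R^{2-r}\le d^{k+1}$. Combine this with (3.9) and substitute $w=T^{-1/2}Kt$. ∎

### 3.4. Proof of Theorem 2.1

Condition (C) implies $\sup_{|s|\ge\kappa_0}|\omega(s,0)|<1$ (Bhattacharya and Ranga Rao (1976)). Uniformly in $s$,

$$|\omega(s,c)-\omega(s,0)|\le|c|\int|\nabla f|.$$

Together with (3.5), this gives $1-|\omega(s,c)|^2\ge\kappa\min(1,|s|^2)$ for all $s$ and all $|c|\le d^{1/2}$, when $d$ is small.

Since $|s_i|\le d|\theta|$ and $\sum|s_i|^2=|\theta|^2$, we obtain

$$a(\theta)\ge\kappa\min(|\theta|^2,d^{-2}).$$

Hence $\Theta(\eta)\le C\eta^{-m}\exp(-\kappa d^{-2})$. Apply Theorem 3.1 with $\epsilon=1$ and $\eta=d^{k+2}$. ∎

### 3.5. Proof of Theorem 2.2

Now $a(\theta)$ may return to zero at large frequencies. We show that the determinant in (3.7) is small there.

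Let $|\theta|\ge\kappa_0/d$, $e=\theta/|\theta|$ and $H=\sum v_ix_ix_i'$. By the Cauchy–Schwarz inequality,

$$e'He\le|\theta|^{-2}\sum|s_i|\sqrt{a_i}\le\frac{\sqrt a}{|\theta|}\le Cd\sqrt a.$$

If $|e'x_i|>d^{3/2}$, then $|s_i|\ge\kappa_0d^{1/2}$. Using (2.3) and $\sum h_i^2\le md^2$, we get

$$\operatorname{tr}H\le\Lambda d^\alpha+Cd^{-1/2}\sum h_i\sqrt{a_i}\le Cd^\alpha(1+\sqrt a).$$

Hadamard's inequality gives $\det H\le(e'He)(\operatorname{tr}H)^{m-1}$. Therefore

$$D^*(\theta,t)\le Cd^{1+\alpha(m-1)}e^{-a/4}.\tag{3.12}$$

We next use the classical fact that the near-maxima of a characteristic function are separated (cf. Esseen (1945)). Let $\gamma_i$ be the difference of two independent copies of $\psi(E_1-c_i)$. Then

$$a(\theta)=2\sum E\sin^2(\gamma_ix_i'\theta/2),$$

so $\sqrt a$ is even and subadditive in $\theta$.

Let $\mathcal Q$ be a closed cube of diameter $\kappa_0/d$, and let $\theta_0$ minimize $a$ on $\mathcal Q$. By (3.6),

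$$4a(\theta)\ge a(\theta-\theta_0)\ge\kappa|\theta-\theta_0|^2\qquad(\theta\in\mathcal Q).$$

Hence $\int_{\mathcal Q}e^{-a/4}\le C$. Summing (3.12) over a tiling by such cubes gives, for $\eta\le d$,

$$\Theta(\eta)\le Cd^{1+\alpha(m-1)}(d/\eta)^m.$$

Take $\eta=d^{1+\alpha/3}$. Since $m\ge2$, we get $\Theta(\eta)\le Cd^{1+\alpha/3}$. Apply Theorem 3.1 with $k=1$ and $\epsilon=\alpha/12$. ∎

### 3.6. Proof of Theorem 2.3

Here $d\asymp n^{-1/2}$, and we take $\eta=n^{-m/2}$. The function $\psi$ takes two values that differ by $1$, and their probabilities stay bounded away from zero under small shifts. Hence $a_i\asymp1-\cos s_i$.

Write $\theta=S_n^{1/2}(b_0,b')'$, where $S_n$ is the matrix of the original design. Then $s_i=b_0+b'\dot x_i$.

The region $|b|>n^m$ contributes at most $C\eta^{-m}e^{-\kappa n}$ to $\Theta(\eta)$, because of the Gaussian factor. On $1/\Lambda\le|b|\le n^m$, condition (2.4) gives $a\ge\kappa\sqrt n$. That region contributes at most $C\eta^{-m}e^{-\kappa\sqrt n}$.

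Divide the remaining region into the sets

$$\{|b|<1/\Lambda,\ |b_0-2\pi j|\le\pi\},\qquad j\in\mathbb Z.$$

On the $j$th set, $|s_i-2\pi j|\le\pi+1$ for all $i$. With $\theta_j=S_n^{1/2}(2\pi j,0')'$, it follows that

$$a\ge\kappa\sum(s_i-2\pi j)^2=\kappa|\theta-\theta_j|^2.$$

The part of the set $j=0$ on which $|\theta|\ge\kappa_0/d$ thus contributes at most $Ce^{-\kappa n}$.

For $j\ne0$, every $|s_i|$ is at least $|j|$. With $H$ as in Section 3.5,

$$\operatorname{tr}H\le|j|^{-1}\sum h_i\sqrt{a_i}\le Cd\sqrt a/|j|.$$

Since $\det H\le(\operatorname{tr}H)^m$, we obtain

$$D^*\le C(d/|j|)^me^{-\kappa|\theta-\theta_j|^2}.$$

Integrating and summing over $j\ne0$ gives $\Theta(\eta)\le Cd^m$, as $m\ge2$. Theorem 3.1 now yields (2.5). ∎

### 3.7. Proof of Theorem 2.4

Put $y_i=-\mathrm is_i$. Since $\Phi_i'(0)=0$, we have $G_1=\sum\Phi_i'''(0)/6$. Integrating by parts in the terms containing $\psi_\delta'$, and letting $\delta\to0$, gives

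$$G_1=\sum_i\Big\{\tfrac16\mu_{30}y_i^3+\tfrac12\mu_{21}y_i^2c_i+\tfrac12\mu_{12}y_ic_i^2-\big(\tfrac12\mu_{21}y_i+\mu_{12}c_i\big)[x_ix_i']\Big\}.$$

Here $Q_1=G_1$, $K=\lambda I_m$, $T=\sigma^2I_m$ and $c_i=\sigma u_i/\lambda$. In the ratio $q_1/q_0$, the operation "top" replaces $[x_ix_i']$ by $h_i/\lambda$. Fourier inversion replaces $y_i$, $y_i^2$ and $y_i^3$ by

$$\frac{u_i}{\sigma},\qquad\frac{u_i^2-h_i}{\sigma^2},\qquad\frac{u_i^3-3h_iu_i}{\sigma^3},$$

respectively. Collecting terms gives (2.6). ∎

## 4. Consequences for Tests of Hypotheses

Consider the hypothesis $H'\beta=\gamma$, where $H$ is now an $m\times q$ matrix of rank $q$. Bai, Rao and Wu (1992, (2.15)) showed that under the hypothesis

$$(H'\hat\beta-\gamma)'(H'K^{-1}TK^{-1}H)^{-1}(H'\hat\beta-\gamma)\tag{4.1}$$

has a $\chi^2_q$ limit. In that case (4.1) equals $|\Pi W_n|^2$ for an orthogonal projection $\Pi$ of rank $q$. Every event determined by (4.1) is therefore a symmetric set of values of $W_n$, on which the odd function $\varphi P_1$ integrates to zero.

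Consequently the null law of (4.1) is within $\Delta_{n,1}$ of $\chi_q^2$ in total variation. This error is $O(d_n^2)$ under the hypotheses of Theorem 2.1 with $k=1$. It is $O(n^{-1})$ under those of Theorem 2.3 when $m\ge3$, $k=1$ and $\epsilon=1/2$. Neither statement requires symmetric errors.

For one-sided tests with $p=1$, let $e$ be a unit vector and put $l_i=e'S_n^{-1/2}x_i$. Let $\Phi$ denote the standard normal distribution function. Integrating (2.6) gives, uniformly in $e$ and $y$,

$$P(e'W_n\le y)=\Phi(y)-\Phi'(y)\Big\{b_1\sum h_il_i+b_3(y^2-1)\sum l_i^3\Big\}+O(\Delta_{n,1}).$$

The bias term has the form known for smooth $\psi$ (see Mammen (1989)), with the derivatives moved from $\psi$ to $f$.

These statements use the true $A$ and $B$. Studentized statistics, and the statistic based on the difference of two minima, are not treated here.

## 5. Some Examples: Univariate Case

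Conditions (A₂)–(A₅) are assumed in the examples, except where stated otherwise.

### 5.1. Huber's function and $L_q$ norms

Huber's function $\psi(x)=\max\{-c,\min(x,c)\}$ satisfies (C). So does $\psi(x)=|x|^{q-1}\operatorname{sign}x$ for every $q>1$. Theorem 2.1 therefore applies to both, for every design. In Huber's case,

$$\lambda=\int_{-c}^cf,\qquad\mu_{21}=-2\int_{-c}^cxf(x)\,dx,\qquad\mu_{12}=f(-c)-f(c).$$

### 5.2. Regression quantiles

For $\psi(x)=\tau-1\{x<0\}$ we have $\lambda=f(0)$, $\sigma^2=\tau(1-\tau)$ and

$$b_1=\frac{1-2\tau}{2\sigma}-\frac{\sigma f'(0)}{2f(0)^2},\qquad b_3=\frac{1-2\tau}{3\sigma}-\frac{\sigma f'(0)}{2f(0)^2}.$$

Theorem 2.2 covers polynomial regression of degree $m-1\ge1$ at the equally spaced points $i/n$. Indeed, consider a polynomial of this degree with norm of order one. The subset of $[0,1]$ on which its modulus is at most $s$ consists of at most $m-1$ intervals, of total length $O(s^{1/(m-1)})$. Hence (2.3) holds with $\alpha=1/(2m-2)$.

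Condition (2.4) holds almost surely for all large $n$ if the $\dot x_i$ are iid, bounded, and satisfy Cramér's condition. This follows from Hoeffding's inequality on a grid of polynomial size, together with the Borel–Cantelli lemma. If the covariates are independent of the errors, Theorem 2.3 then holds conditionally on the realized design.

For quantiles, only local smoothness of the error law is needed. Suppose that $P(E_1<0)=\tau$, that the law has a $C^r$ density near zero with $f(0)>0$, and that $\hat\beta$ is the centroid of the minimizers. Choose a small $b>0$ and a density satisfying (A₂) that agrees with $f$ on $[-b,b]$ and has the same $\tau$-quantile.

Couple the two errors so that they are equal in $[-b,b]$ and otherwise lie on the same side of it. For small $d$, the two criteria then differ by a constant on $|t|\le d^{-1/2}$. By Lemma 2, the two estimates coincide with probability $1-O(d^{r/2})$. Thus Theorems 2.2 and 2.3 remain valid, with $\Delta_{n,k}$ read as a total variation norm.

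### 5.3. Cases in which the expansion fails

Take the location model with $\rho(x)=|x|$ and $n$ even. The lower and upper sample medians both satisfy (A₅). Their probabilities of being at most $\beta_0$ differ by

$$\binom n{n/2}2^{-n}\asymp n^{-1/2}.$$

No single $P_1$ can therefore give $\Delta_{n,1}=o(d_n)$ for both. The same happens with $m=2$ in the two-sample design with equal even group sizes. That design puts half of the leverage on each of two lines through the origin.

## 6. Some Examples: Multivariate Case

### 6.1. Least distances estimation

Let $\rho(x)=|x|$ and $p\ge2$. Then $\psi(E_1)=E_1/|E_1|$ has a density on the unit sphere. Smooth densities on the sphere have Fourier transforms that vanish at infinity, and they are dense in $L^1$. Hence (C) holds.

Theorem 2.1 thus applies to the least distances estimate for every design, and in particular to the spatial median. Since $\psi$ is bounded, the errors need not have any moments. For a centrally symmetric density satisfying (A₂) with $r=2m+20$, the standardized spatial median is within $O(n^{-1})$ of the normal law in total variation.

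### 6.2. Sums of univariate discrepancy functions

Let $\rho(x)=\sum_j\rho_j(x_j)$. Condition (C) holds if there is a box of positive probability on which every $\rho_j$ has a continuous positive second derivative. Theorem 2.1 then applies, with no independence assumption on the components of the error. The vector of component medians is excluded, and by Section 5.3 the conclusion fails for it.
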